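# Prediction with the Wrong Ising Model at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting an Ising model with the log-determinant relaxation gives biased parameters. The usual defence of the method is that this bias offsets the error of approximate inference. We prove such a guarantee for every graph and every coupling strength, provided that the suspension graph has no frustrated cycle. Suppose that the $p$ spins are observed through a symmetric noisy channel. Averaged over the nodes, the linear predictor supplied by the relaxation achieves a $1/O(\log p)$ fraction of the error reduction of exact Bayesian inference in the true model. The relaxation also gives the entropy deficit of the model up to absolute constants. The prediction guarantee carries over to the $\ell_1$-penalized estimator with cycle inequalities. On critical lattices our bound is sharp up to a constant and determines the exponent of the Bayes learning curve. With frustrated cycles, the gap can be of order $\sqrt p/\log p$.

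## 1 Introduction

Markov random fields are often learned in order to predict: a model is fitted to clean data and then used to fill in missing or noisy values. For discrete variables, both the likelihood and the posterior involve an intractable log-partition function. A common remedy is to use one convex relaxation for both tasks.

Let $X\in\{-1,1\}^p$ follow an Ising model. Kolar and Xing [14] estimate it by maximizing an $\ell_1$-penalized log-determinant surrogate likelihood, tightened by cycle inequalities. Their analysis concerns convergence to the best parameter for the surrogate, and leaves open how good that limit is. We give two answers for unfrustrated models, a class that contains all ferromagnets with nonnegative fields.

1. The limiting model predicts within a factor $O(\log p)$ of the Bayes predictor, at every noise level (Theorem 2).
2. Its entropy deficit is within absolute constant factors of the true one (Theorem 5).

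Neither result assumes bounded degree, bounded couplings or decay of correlations.

The relaxation is due to Wainwright and Jordan [21], and Banerjee et al. [1] used it for model selection. Wainwright [20] proposed deliberately estimating the wrong model, and bounded the excess prediction error through stability constants and the signal-to-noise ratio. Loh and Wainwright [16] showed that the inverse covariance is supported on the true graph for trees, but not in general. Linear and Bayesian prediction have been compared mainly on trees, where linear estimators attain the reconstruction threshold [8, 18]. Those proofs rely on the tree structure. On general ferromagnets, inference with worst-case evidence is #BIS-hard [10], and the recent algorithm of Liu and Yin [15] for #BIS takes time $\exp(\tilde O(p^{1/3}))$. We know of no earlier logarithmic comparison between linear and Bayesian prediction that holds on all graphs at all temperatures.

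Our proof combines two bounds on the posterior covariance matrix. The inequality of Ding, Song and Sun [5] bounds it entry by entry, a fact used in [2, 4] to study mixing times. Linear least squares bounds its expectation in the semidefinite order, as in [6, 7]. Neither bound alone gives the result at low temperature. However, the Bayes predictor improves at a rate that is quadratic in the posterior covariance, so we can apply one bound to each factor. What remains is an explicit function of the spectrum of the covariance matrix.

## 2 Preliminaries

This section fixes the model, the relaxation and the prediction task, and lists the correlation inequalities that we use.

**Ising models.** Let $V=\{1,\dots,p\}$ with $p\ge2$, and let

$$\mathbb P(x)=\exp\Big(\sum_v\theta_vx_v+\sum_{u<v}\theta_{uv}x_ux_v-A(\theta)\Big).$$

We write

$$\mu=\mathbb EX,\qquad M=\mathbb E XX^T,\qquad \Sigma=M-\mu\mu^T,\qquad \Delta=\Sigma-I .$$

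The mean parameter $\eta$ consists of $\mu$ and the off-diagonal entries of $M$. Norms without a subscript are Euclidean or operator norms. Note that $\operatorname{Tr}\Delta=-\|\mu\|^2$ and $\|\Sigma\|\le p$.

The *suspension graph* has an extra node $0$, joined to each $v$ by an edge of weight $\theta_{0v}=\theta_v$. Edges of weight zero are omitted. A cycle is *frustrated* if it has an odd number of negative edges. The model is *unfrustrated* if its suspension graph has no such cycle. In that case, changing the signs of some spins makes all parameters nonnegative. Our statements are invariant under these changes, so we assume $\theta\ge0$ in the proofs.

By a *marginal* of a model we mean the law of a subset of its spins, the others being hidden. Then $V$ denotes the visible nodes.

**Log-determinant relaxation.** Let $R(\eta)$ be the symmetric matrix indexed by $0,\dots,p$ with zero diagonal, $R_{0v}=\eta_v$ and $R_{uv}=\eta_{uv}$. For $0<r<1$, put

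$$S_r(\eta)=R(\eta)+\operatorname{diag}(1,1/r,\dots,1/r),\qquad B_r^*(\eta)=-\tfrac12\log\det S_r(\eta).$$

The surrogate for $A$ is

$$B_r(\theta)=\sup\{\langle\theta,\eta\rangle-B_r^*(\eta):\ \eta\in\mathrm{OUT},\ S_r(\eta)\succ0\},$$

where $\mathrm{OUT}$ is a polytope containing the marginal polytope. Up to an additive constant, the relaxation of [14, 21] is the case $r=3/4$. Taking a Schur complement gives

$$B_r^*(\eta)-B_r^*(0)=-\tfrac12\log\det(I+r\Delta).\tag{1}$$

**Prediction.** Given $X$, the observations $Y_1,\dots,Y_p$ are independent outputs of a symmetric channel. This means that $Y_v$ has density $1+X_vs(y)$ with respect to a probability measure $Q$, where $s$ takes values in $[-1,1]$ and has a symmetric law under $Q$. The strength of the channel is $\rho=\mathbb E_Qs^2\in(0,1]$. Revealing each spin with probability $\rho$ has strength $\rho$. Flipping each spin with probability $\delta$ has strength $(1-2\delta)^2$. Additive Gaussian noise is also covered.

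The *gain* of a predictor $\hat X_v$ is $1-\mathbb E(X_v-\hat X_v)^2$. We predict $X_v$ from the observations $Y_{-v}$ at the other nodes, so that all of the gain is due to the model. The average Bayes gain is

$$q^*=\frac1p\sum_v\mathbb E\big[\mathbb E[X_v\mid Y_{-v}]^2\big].$$

**Correlation inequalities.** Fix nonnegative couplings, and let $m_v(g)$ be the mean of $X_v$ under the fields $g$.

- *GKS* [11, 13]. For nonnegative fields, the expectation of any product of spins is nonnegative and nondecreasing in every parameter.
- *FKG* [9]. The mean $m_v(g)$ is nondecreasing in $g$, for fields of either sign.
- *GHS* [12]. For nonnegative fields, all third derivatives of the log-partition function in the fields are nonpositive.
- *DSS* [5]. If $g$ has entries in $[-\infty,\infty]$, $h$ has entries in $[0,\infty]$, and they are nowhere both infinite, then $m_v(g+h)-m_v(g-h)\le m_v(h)-m_v(-h)$.

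An infinite field pins a spin. Let $g$ include the pinning of a set $S$, and let $h$ be infinite at $u$ and zero elsewhere. The right side of DSS is then twice the zero-field correlation of $X_u$ and $X_v$, which is at most $2M_{uv}$ by GKS. Together with FKG, this gives

$$0\le\tfrac12\big(\mathbb E[X_v\mid X_S,X_u=1]-\mathbb E[X_v\mid X_S,X_u=-1]\big)\le M_{uv}\tag{2}$$

for distinct $u,v\notin S$. This also holds for marginals.

## 3 Parameter estimation and prediction

Put $Z_v=s(Y_v)/\rho$. Then $\mathbb E[Z_v\mid X]=X_v$ and $\mathbb E[Z_v^2\mid X]=1/\rho$. For a channel of strength $r$, the second moment matrix of $(1,Z)$ is therefore exactly $S_r(\eta)$.

With unlimited data and no penalty, the surrogate likelihood is maximized at $\hat\theta=\nabla B_r^*(\eta)$. The entries of $\hat\theta$ are the off-diagonal entries of $-S_r(\eta)^{-1}$. Gaussian inference in this fitted model predicts $X_v$ by its rescaled local field,

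$$\hat X_v=\frac{\hat\theta_v+\sum_{u\ne v}\hat\theta_{uv}Z_u}{(S_r(\eta)^{-1})_{vv}}.\tag{3}$$

By block inversion, (3) is the least squares regression of $Z_v$ on $(1,Z_{-v})$. It is also the regression of $X_v$, since $Z_v-X_v$ is orthogonal to $1$, $X_v$ and $Z_{-v}$. Let $q_v(r)$ be its gain for a channel of strength $r$, and let $q(r)=\frac1p\sum_vq_v(r)$. On a stronger channel the same predictor has at least this gain, because the noise in $Z$ has smaller variance.

Given $n$ independent samples with empirical mean parameter $\hat\eta^n$, the dual of the penalized problem in [14] is

$$\tilde\eta=\arg\min\big\{B^*_{3/4}(\eta'):\ \eta'\in\mathrm{OUT},\ \eta'_v=\hat\eta^n_v,\ |\eta'_{uv}-\hat\eta^n_{uv}|\le\lambda_n\big\}.\tag{4}$$

This leads to the following procedure.

> **Algorithm 1. Prediction with the fitted model**
>
> 1. Compute $\tilde\eta$ from (4), with or without cycle inequalities in $\mathrm{OUT}$.
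> 2. Set $r=\min(\rho,1/2)$ and $\Omega=S_r(\tilde\eta)^{-1}$.
> 3. Given $Y$, output $\hat X_v=-\big(\Omega_{0v}+\sum_{u\in V\setminus v}\Omega_{uv}Z_u\big)/\Omega_{vv}$ for every $v$.

The gain of (3) is governed by the derivative of the log-determinant. Define

$$\ell(r)=-\frac1p\frac{d}{dr}\log\det(I+r\Delta)=\frac1p\Big(\|\mu\|^2+r\operatorname{Tr}\big[\Delta^2(I+r\Delta)^{-1}\big]\Big).\tag{5}$$

**Lemma 1.** *For every distribution on $\{-1,1\}^p$ and $0<r<1$, we have $(1-r)\ell(r)\le q(r)\le\ell(r)$.*

*Proof.* The covariance matrix of $Z$ is $(I+r\Delta)/r$. Put $\omega_v=((I+r\Delta)^{-1})_{vv}$. The regression of $Z_v$ on $(1,Z_{-v})$ has residual variance $1/(r\omega_v)$. Subtracting the noise variance $1/r-1$ gives $q_v(r)=(1-1/\omega_v)/r$. Hence

$$\ell(r)=\frac1{rp}\sum_v(\omega_v-1)=\frac1p\sum_v\frac{q_v(r)}{1-rq_v(r)} .$$

The claim follows from $0\le q_v(r)\le1$. ∎

## 4 Analysis

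We ask three questions. How much better than (3) can exact inference in the true model be? How accurate is the surrogate entropy? How many samples does Algorithm 1 need? The main result answers the first.

**Theorem 2.** *Consider any symmetric channel of strength $\rho$, and let*

$$L=1+\log(1+\rho\|\Sigma\|)\le1+\log(1+\rho p).$$

*(a) If $X$ is an unfrustrated Ising model or a marginal of one, and $\rho<1$, then*

$$q(\rho)\ \le\ q^*\ \le\ \frac{L\|\mu\|^2+\operatorname{Tr}[\Delta\log(I+\rho\Delta)]}{(1-\rho)\,p}\ \le\ \frac{L}{(1-\rho)^2}\,q(\rho).$$

*(b) If $X$ is an unfrustrated Ising model, then for every $\rho\in(0,1]$,*

$$q^*\le4L\,q(\min(\rho,1/2)).$$

The bound is multiplicative, so it remains informative when the evidence is sparse and both gains are small. The ratio in (a) tends to $1$ if $\rho\to0$ and $\rho\|\Sigma\|\to0$.

Let $S$ contain each node independently with probability $r$. The Bayes gain of the corresponding erasure channel is

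$$e(r)=\frac1p\sum_v\mathbb E\big[\mathbb E[X_v\mid X_S]^2\ \big|\ v\notin S\big].$$

We first reduce to this channel. The comparison is standard (see [19]), and we include the short proof.

**Lemma 3.** *For any $U\subseteq V\setminus v$, the Bayes gain for predicting $X_v$ from $Y_U$ does not decrease if the channel is replaced by the erasure channel of the same strength. In particular, $q^*\le e(\rho)$.*

*Proof.* Replace the channel at one node $u$ at a time, conditioning on the other observations. Under this conditioning, let $a=\mathbb EX_u$ and write $\mathbb E[X_v\mid X_u]=c+bX_u$. Observing $Y_u$ raises the gain by $b^2\operatorname{Var}(\mathbb E[X_u\mid Y_u])$. We may assume $|a|<1$. The posterior mean of $X_u$ is $(a+s)/(1+as)$, so by the symmetry of $s$,

$$\operatorname{Var}(\mathbb E[X_u\mid Y_u])=(1-a^2)^2\,\mathbb E_Q\frac{s^2}{1+as}=(1-a^2)^2\,\mathbb E_Q\frac{s^2}{1-a^2s^2}\le\rho(1-a^2).$$

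The erasure channel attains equality. ∎

The next lemma handles strong channels.

**Lemma 4.** *In an unfrustrated Ising model without hidden nodes, $q(r)\ge\frac r2\,e(1)$ for $0<r<1$.*

*Proof.* Fix $v$ and let $H=\theta_v+\sum_{u\in V\setminus v}\theta_{uv}X_u$. Then $\mathbb E[X_v\mid X_{-v}]=\tanh H$. Put $a=\mathbb E[X_vH]=\mathbb E[H\tanh H]$. We claim that

$$\mathbb EH^2\le a+a^2.\tag{6}$$

Let $\sigma$ be the zero-field model on the suspension graph, so that $X$ has the law of $(\sigma_0\sigma_u)_{u\in V}$. Let $W=\sum_u\theta_{uv}\sigma_u$, summed over all $u\ne v$ including $u=0$. Then $X_vH$ has the law of $W$ given $\sigma_v=1$.

Set $F(t)=\log\mathbb E'e^{tW}$, where $\mathbb E'$ refers to the zero-field model with $v$ deleted. Symmetry gives $F'(0)=0$, and GHS shows that $F''$ is nonincreasing on $[0,1]$. Thus $F''(1)\le F'(1)$. This is (6), because $F'(1)=a$ and $F''(1)=\mathbb EH^2-a^2$.

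Now let $\hat H=\theta_v+\sum_{u\in V\setminus v}\theta_{uv}Z_u$ for a channel of strength $r$. GKS gives $\sum_u\theta_{uv}^2\le\mathbb EH^2$, and hence $\mathbb E\hat H^2\le\mathbb EH^2/r$. If $a>0$, the best multiple of $\hat H$ has gain $a^2/\mathbb E\hat H^2$. Therefore

$$q_v(r)\ge\frac{ra}{1+a}\ge\frac r2\min(a,1)\ge\frac r2\,\mathbb E\tanh^2H .$$

These inequalities are trivial if $a=0$. Average over $v$. ∎

*Proof of Theorem 2.* The inequality $q(\rho)\le q^*$ is the optimality of the Bayes predictor. By Lemma 3, it remains in (a) to bound $e(\rho)$. Let

$$C^S=\operatorname{Cov}(X\mid X_S),\qquad \bar C=\mathbb E\,C^S,$$

where the expectation is over both $X_S$ and the random set $S$ of density $r<1$.

*Step 1: the entrywise bound.* Take distinct $u,v\notin S$, and let $b$ be the middle quantity in (2). Then $C^S_{uv}=bC^S_{uu}$, so

$$0\le C^S_{uv}\le M_{uv}.\tag{7}$$

Revealing $X_u$ raises the conditional gain at $v$ by $b^2C^S_{uu}=bC^S_{uv}$, which is at most $M_{uv}C^S_{uv}$.

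The derivative in $r$ of an expectation over $S$ is the sum over $u$ of the expected increment from adding $u$. Also, $C^S_{uv}=0$ if $u$ or $v$ lies in $S$, so $\mathbb E[C^S_{uv}\mid u,v\notin S]=\bar C_{uv}/(1-r)^2$. Summing over ordered pairs gives

$$e'(r)\le\frac1{p(1-r)^2}\sum_{u\ne v}M_{uv}\bar C_{uv}=\frac{\operatorname{Tr}(M\bar C)-\operatorname{Tr}\bar C}{p(1-r)^2}.\tag{8}$$

Moreover, $\operatorname{Tr}\bar C=p(1-r)(1-e(r))$.

*Step 2: the semidefinite bound.* The matrix $\bar C$ is the error covariance of $\mathbb E[X\mid X_S]$. In the semidefinite order, it is at most the error covariance of any other estimator. Use the linear regression of $X$ on the variables $Z_u=X_u1\{u\in S\}/r$. With $\tau=1/r-1$, this gives

$$\bar C\preceq\Sigma-\Sigma(\Sigma+\tau I)^{-1}\Sigma=(1-r)\,\Sigma(I+r\Delta)^{-1}\preceq I/r.\tag{9}$$

Since $M\succeq0$, we may substitute (9) into $\operatorname{Tr}(M\bar C)$. Then (8) becomes

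$$\frac d{dr}\big[(1-r)e(r)\big]\le\frac1p\operatorname{Tr}\big[M\Sigma(I+r\Delta)^{-1}\big]-1.\tag{10}$$

*Step 3: integration.* For each eigenvalue $\delta\ge-1$ of $\Delta$,

$$\frac{(1+\delta)^2}{1+r\delta}=1+(2-r)\delta+\frac{(1-r)^2\delta^2}{1+r\delta},\qquad \frac{1+\delta}{1+r\delta}=1+\frac{(1-r)\delta}{1+r\delta}.$$

Recall that $M=\Sigma+\mu\mu^T$ and $\operatorname{Tr}\Delta=-\|\mu\|^2$. So $p$ times the right side of (10) equals

$$(1-r)^2\operatorname{Tr}\big[\Delta^2(I+r\Delta)^{-1}\big]+(1-r)\,\mu^T\Delta(I+r\Delta)^{-1}\mu-(1-r)\|\mu\|^2 .$$

This is at most

$$\operatorname{Tr}\big[\Delta^2(I+r\Delta)^{-1}\big]+\|\mu\|^2\frac{\|\Sigma\|}{1+r\|\Sigma\|}.$$

Integrating from $0$ to $\rho$, with $e(0)=\|\mu\|^2/p$, we obtain

$$p(1-\rho)\,e(\rho)\le L\|\mu\|^2+\operatorname{Tr}[\Delta\log(I+\rho\Delta)].\tag{11}$$

This is the middle inequality of (a).

The function $(1+x)\log(1+x)/x$ is at most $1$ on $(-1,0)$, and at most $1+\log(1+x)$ for $x>0$. Taking $x=\rho\delta$ gives

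$$\delta\log(1+\rho\delta)\le L\,\frac{\rho\delta^2}{1+\rho\delta}.$$

By (5), the right side of (11) is at most $pL\ell(\rho)$. Lemma 1 completes the proof of (a).

Part (b) follows from (a) if $\rho\le1/2$. Otherwise, Lemma 4 gives $q^*\le e(1)\le4q(1/2)$. ∎

We turn to the entropy. Write $\mathsf H$ for Shannon entropy, and put

$$D=p\log2-\mathsf H(X),\qquad \tilde D=B^*_{3/4}(\eta)-B^*_{3/4}(0).$$

For an Ising model, $D$ is the largest improvement in expected log-likelihood over the uniform model. The quantity $\tilde D$ is its counterpart for the surrogate used in [14].

**Theorem 5.** *Every unfrustrated Ising model satisfies $\frac14\tilde D\le D\le10\,\tilde D$.*

*Proof.* Give the nodes independent uniform times in $[0,1]$, and apply the chain rule for entropy in the resulting order. This yields the area formula of coding theory (see [17]):

$$D=\sum_v\int_0^1\mathbb E\big[\log2-\mathsf H(X_v\mid X_S)\ \big|\ v\notin S\big]\,dr.$$

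A spin with mean $x$ has entropy deficit $\sum_{k\ge1}x^{2k}/(2k(2k-1))$, which lies between $x^2/2$ and $x^2\log2$. Since $e$ is nondecreasing,

$$\frac p2\int_0^1e(r)\,dr\le D\le p\,e(1)\log2 .$$

By (1) and (5), $\tilde D=\frac p2\int_0^{3/4}\ell(r)\,dr$. For $r\le3/4$, Lemma 1 gives $e(r)\ge q(r)\ge\ell(r)/4$. This proves the lower bound.

Lemmas 1 and 4 give $\ell(r)\ge r\,e(1)/2$, so $\tilde D\ge\frac9{128}\,p\,e(1)$. The upper bound follows because $\frac{128}9\log2<10$. ∎

Finally, we account for estimation error. Put $k=1+\rho p$. For the erasure channel, $\rho p$ is the expected number of revealed spins. Given $k$, the sample size below depends on the dimension only through $\log p$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $X$ be an unfrustrated Ising model, let $\lambda_n=\sqrt{6\log p/n}$, and suppose that $n\ge Ck^2\log p$. With probability at least $1-2/p$, the average gain of Algorithm 1 on a fresh observation is at least*

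$$\frac{q^*}{4(1+\log k)}-\frac{Ck^2\log p}{n}.$$

*Proof.* By Hoeffding's inequality and a union bound, $\|\hat\eta^n-\eta\|_\infty\le\lambda_n$ with probability at least $1-2/p$. On this event, the constraints in (4) give $\|\tilde\eta-\eta\|_\infty\le\varepsilon:=2\lambda_n$.

Fix $v$. Let $\Gamma$ be $S_r(\eta)$ with row and column $v$ removed, and write $\|z\|_\Gamma^2=z^T\Gamma z$. For $z=(z_0,z')$ and $\tau=1/r-1$,

$$\|z\|_\Gamma^2=\mathbb E(z_0+\langle z',X_{-v}\rangle)^2+\tau\|z'\|^2.$$

Thus $\|z'\|_1\le\sqrt{p/\tau}\,\|z\|_\Gamma$ and $|z_0|\le\|z\|_\Gamma+\|z'\|_1$. It follows that

$$\|z\|_1\le\kappa\|z\|_\Gamma,\qquad \kappa=1+2\sqrt{p/\tau}.$$

Since $\tau\ge1/(2r)$, we have $\kappa^2\le16k$. For large $C$, therefore, $\varepsilon\kappa^2\le1/2$.

The weights $w$ of (3) solve $\Gamma w=b$, where $b$ is column $v$ of $S_r(\eta)$ without its diagonal entry. They satisfy $\|w\|_\Gamma^2=q_v(r)\le1$. The weights $\tilde w$ of Algorithm 1 solve $(\Gamma+N)\tilde w=b+\xi$, where all entries of $N$ and $\xi$ are at most $\varepsilon$ in absolute value. As $|z^TNz|\le\frac12\|z\|_\Gamma^2$, the matrix $\Gamma+N$ is positive definite. The same argument applies to $S_r(\tilde\eta)$, so the algorithm is well defined.

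Put $d=\tilde w-w$. Then $\Gamma d=\xi-N\tilde w$, so

$$\|d\|_\Gamma^2\le\varepsilon\|d\|_1\big(1+\|w\|_1+\|d\|_1\big)\le\varepsilon\kappa^2\|d\|_\Gamma\big(2+\|d\|_\Gamma\big).$$

Hence $\|d\|_\Gamma\le4\varepsilon\kappa^2$. Since $\rho\ge r$, the gain of $\tilde w$ is at least $q_v(r)-\|d\|_\Gamma^2$. Average over $v$ and apply Theorem 2(b). ∎

## 5 Examples

We first consider critical lattices, where the logarithm disappears.

**Corollary 7.** *Let $X$ be the restriction to a box of side $N$ of an infinite-volume limit of zero-field ferromagnets on $\mathbb Z^d$. Suppose that $M_{uv}\asymp|u-v|^{-a}$ for $u\ne v$, where $0<a<d/2$. Then every symmetric channel with $N^{a-d}\le\rho\le1/2$ satisfies*

$$q(\rho)\asymp q^*\asymp\rho^{a/(d-a)},$$

*with constants independent of $N$ and of the channel.*

*Proof.* Inequalities (7)–(9) pass to the limit. Split the sum in (8) at distance $\xi=r^{-1/(d-a)}$.

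By (7), the near pairs contribute at most $\sum M_{uv}^2=O(p\,\xi^{d-2a})$. The entries of $\bar C$ are nonnegative, so by (9) the far pairs contribute at most

$$O(\xi^{-a})\,\mathbf 1^T\bar C\mathbf 1=O(p\,\xi^{-a}/r).$$

Hence $e'(r)=O(r^{a/(d-a)-1})$ for $r\le1/2$. Since $e(0)=0$, integration gives the upper bound.

For the lower bound, take $\xi=\rho^{-1/(d-a)}\le N$. Let $T$ be the sum of $Z_u$ over the sites $u\ne v$ of the box within distance $\xi$ of $v$. Then

$$\mathbb E[X_vT]\gtrsim\xi^{d-a},\qquad \mathbb ET^2\lesssim\xi^{2d-a}+\xi^d/\rho=2\xi^{2d-a}.$$

The best multiple of $T$ has gain at least of order $\xi^{-a}=\rho^{a/(d-a)}$. ∎

On the critical square lattice $a=1/4$ [3], so both gains are of order $\rho^{1/7}$. This example also shows that the bias of the estimator is useful. With the true parameters in the numerator of (3), the predictor would consult only the four neighbours of $v$. By Lemma 3, its gain would then be at most $4\rho$. For small $\rho$, almost all of the gain depends on the spurious edges of the fitted model.

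Next we show that frustration cannot be allowed in Theorem 2.

**Proposition 8.** *For infinitely many $p$, there are Ising models and erasure channels with $\rho\le1/2$ and $q^*\ge c\,(\sqrt p/\log p)\,q(\rho)>0$, where $c>0$ is an absolute constant. One can take either (a) a star with positive couplings and fields of both signs, or (b) a zero-field model of bounded degree.*

*Proof.* (a) Let $\delta=p^{-1/2}$, and let the centre $W$ equal $-1$ with probability $\delta$. Given $W$, the leaves are independent. Their mean is $-1/2$ if $W=-1$, and $\delta/(2-2\delta)$ if $W=1$.

The leaves have mean zero, and all off-diagonal covariances lie in $[0,\delta]$. Thus $\|\mu\|^2\le1$ and $\operatorname{Tr}\Delta^2\le p+1$. Lemma 1 gives $q(\rho)=O(\rho+1/p)$.

Take $\rho=C\log p/p$ with $C$ large. By Chernoff bounds, the average of the revealed leaves identifies $W$ with error probability $O(1/p)$. Hence $q^*\ge\delta/4-O(1/p)$.

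(b) Take spins $s_{ij}$ for $0\le i,j<m$ and $t_{ij}$ for $1\le i,j<m$, with probability proportional to

$$\exp\Big(-\beta\sum_{i,j\ge1}\big(s_{i-1,j-1}+s_{i-1,j}+s_{i,j-1}-s_{ij}-2t_{ij}\big)^2\Big).$$

This is a zero-field Ising model of degree at most $12$ on $p\asymp m^2$ nodes. A summand vanishes exactly when $s_{ij}$ is the product, and $t_{ij}$ the majority, of the first three spins.

As $\beta\to\infty$, the array $s$ therefore converges in law to $(a_ib_j)$, with independent uniform signs $a_i$ and $b_j$. In the limit, the entries of $s$ are uncorrelated, and $t$ is the image of $s$ under a linear map of norm at most $2$. So $\|\Sigma\|\le5$ and $q(\rho)=O(\rho)$.

Take $\rho=3\log m/m$. The revealed entries of $s$ form a random bipartite graph on the rows and columns. With probability tending to one, it is connected even after any one prescribed entry is omitted. The revealed entries then determine every spin, so $q^*\to1$. Both gains are continuous in the law of $X$, so a sufficiently large finite $\beta$ works for each $m$. ∎

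## 6 Conclusion

For Ising models without frustrated cycles, the approximation error of the log-determinant relaxation is controlled uniformly in the graph and the temperature. Its entropy deficit is correct up to constants. Its predictor, which needs only first and second moments, is within a logarithmic factor of exact inference in the true model. Frustration can make the prediction gap polynomial.

Three questions remain open. We do not know whether the logarithm in Theorem 2 is ever necessary. The theorem controls the average over nodes, so it controls each node of a vertex-transitive model, but we have not proved a bound for each node in general. Finally, we have analyzed Gaussian inference in the fitted model, and not the nonlinear procedure that solves the constrained relaxation again for each observation.
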